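# BELIEF COMMITMENT AT A COST SUBEXPONENTIAL IN THE NUMBER OF LOOPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Conditioning finds the most probable explanation in a belief network at a cost exponential in the size of the cutset. Suppose that the arcs cut to break all loops carry $L$ bits in total. We show that an explanation within a factor $1+\varepsilon$ of the best can be found deterministically in time $2^{\delta L}(N/\varepsilon)^{O_\delta(1)}$ for every $\delta>0$, where $N$ is the input length. Nodes may be tables or noisy-OR gates with any number of parents. For tables of fixed precision the explanation is exact. The approximation extends to commitments on a subset of the variables. For noisy-OR networks the factor $1+\varepsilon$ cannot be removed unless P = NP.

## 1. Introduction

A mechanic who explains why an engine will not start names a few faults and stands by them jointly. The account is judged as a whole, and it leaves most of the engine's inner state unspecified. In a belief network, the corresponding task is to choose the combination of hypotheses that is most probable given the evidence.

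Pearl [1986] solved this task by local message passing when every unobserved variable is a hypothesis. In a singly-connected network the time is linear in the size of the tables. With loops, instantiating a cutset of $c$ binary variables multiplies the time by $2^c$. For a noisy-OR gate with many parents, whose table is exponentially longer than its description, that paper offers a greedy rule without a guarantee.

Clustering later replaced the cutset size by the treewidth [Dawid 1992; Dechter 1999], and the two methods were combined [Bidyuk & Dechter 2004]. On bounded-degree expanders all of these remain exponential in the number of independent loops. If some variables are summed out instead of instantiated, the problem is NP-hard even without loops [Park & Darwiche 2004]. It then has an approximation scheme whose exponent grows exponentially with the treewidth [de Campos 2011].

The closest work follows the refutation of the Exponential Time Hypothesis [OpenAI 2026; Anthropic 2026]. Gaspers [2026] evaluates a sum of products of tables in time subexponential in the total width of the tables. His result covers optimization with polynomially bounded integer costs. It also covers factors computed by chains with $\chi$ states, at the price of multiplying the width by $\log\chi$. Sparse constraint problems with linear objectives can now be optimized in subexponential time even with large weights [arXiv:2612.27184; arXiv:2612.29550; Hajiaghayi & Mittal 2026]. For tables over bounded domains, a bound subexponential in the total number of arcs is an easy consequence of Gaspers' theorem, and we do not claim that case.

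This paper goes further in three ways:

1. Only the cut arcs enter the subexponential term, however large the rest of the network is.
2. Long chains with many states incur no factor $\log\chi$ on that width.
3. The maximized quantity may itself be a sum over variables left out of the explanation. This covers noisy-OR gates and partial explanations.

The proof converts commitment into updating on a network with the same cluster tree, and then compresses that tree before applying Gaspers' theorem. Its ingredients have precedents. Raising the objective to a power appears in [Doucet, Godsill & Robert 2002; Barvinok 2002]. Count-valued variables come from lifted inference [Milch et al. 2008]. The tree partition is of the kind used in kernelization [Fomin et al. 2012].

The result falls short of a uniform improvement of conditioning. It is measured in cut arcs, so it need not help when cutset nodes have very many children. We also do not obtain exact answers in subexponential bit time when table size and precision are both unrestricted.

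## 2. Review of Clustering and Conditioning

After the evidence $e$ is substituted, the variables divide into *hypotheses* $H$, which are to be instantiated, and *auxiliary* variables $Y$, which are to be summed out:

$$P(h,e)=\sum_y\prod_f f(h,y). \tag{1}$$

Each factor $f$ is a table of nonnegative rationals over some of the variables, and every variable occurs in a factor. We assume $P(e)>0$. Pearl's problem is the case $Y=\emptyset$. Logarithms are binary, and the *width* of a set of variables is the logarithm of its number of joint values.

A noisy-OR gate $X$ with parents $U_1,\dots,U_k$ has $P(X=0\mid u)=\prod_i q_i^{u_i}$. Following Heckerman [1993], we replace it by a chain of binary variables $A_0=0,A_1,\dots,A_k=X$ with

$$P(A_i=0\mid a_{i-1},u_i)=(1-a_{i-1})\,q_i^{u_i}. \tag{2}$$

The variables $A_1,\dots,A_{k-1}$ join $Y$. Summing them out recovers the gate, and no loop is created.

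Conditioning and clustering are described by three parameters. A *link* is a pair $(f,U)$ where $U$ is a variable of $f$. A *cut* is a set of links whose variables are hypotheses, and

$$L=\sum_{(f,U)\text{ cut}}\log|\mathrm{Dom}(U)|. \tag{3}$$

A *cluster tree* for the cut is a tree whose nodes carry sets of variables, called bags. The bags containing any given variable must form a nonempty subtree. For each factor, the variables whose links are not cut must lie together in some bag.

Let $B\ge1$ bound the width of the hypotheses in any bag or factor. Let $R$ bound the number of joint values of the auxiliary variables in any bag. Let $N$ be the length in bits of the whole input, including the cut and the tree.

Enumerating the cut links costs a factor $2^L$. Our bound replaces it by

$$\Phi(\beta)=2^{\,O\left(\beta+L/\sqrt{\log(2+L/\beta)}\right)}. \tag{4}$$

**Theorem.** *There are deterministic algorithms with the following bit complexities, in which all constants are absolute.*

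*(a) Let $1/\varepsilon$ be a positive integer and put $\beta=B+(R-1)\log(N/\varepsilon+1)$. An assignment $h$ satisfying*
$$P(h\mid e)\ge\frac{1}{1+\varepsilon}\max_{h'}P(h'\mid e)$$
*can be found in time $\Phi(\beta)\,(N/\varepsilon)^{O(1)}$.*

*(b) If $Y=\emptyset$ and the tables contain at most $s$ distinct nonzero values, an exact maximizer can be found in time $\Phi(B)\,N^{O(s)}$.*

For each $\delta>0$ we have $\Phi(\beta)\le 2^{\delta L+O_\delta(\beta)}$. Indeed, either $L/\beta$ is large enough to bring the second term of (4) below $\delta L$, or $L=O_\delta(\beta)$. Three cases show what the theorem gives.

*Full explanations.* Take a network of tables and noisy-OR gates in which every unobserved original variable is a hypothesis. Choose arcs whose removal leaves it singly connected, and cut the corresponding links. The remaining links form a forest. The remaining scopes of the factors, together with singleton bags for the variables, therefore give a cluster tree with $B=O(\log N)$ and $R\le4$. The time is

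$$2^{\delta L}(N/\varepsilon)^{O_\delta(1)}. \tag{5}$$

For binary variables, $L$ can be taken to be at most the number $\mu$ of independent loops (arcs minus nodes plus components). The time is then $2^{O(\mu/\sqrt{\log\mu})}$ whenever $N/\varepsilon\le2^{\mu^{0.99}}$. For a cutset of $c$ binary variables with a bounded number of children each, $L=O(c)$. Pearl's factor $2^c$ thus becomes $2^{\delta c}$, at the price of a larger polynomial. The other variables may have arbitrary degrees and domains.

*Exact explanations.* If the table entries have $b$ binary places, then $s\le2^b$. For fixed $b$ the time is $2^{\delta L}N^{O_{\delta,b}(1)}$. For $N=L^{O(1)}$ the time is $2^{O(L/\sqrt{\log L})}$ as long as $b\le0.99\log L$.

*Partial explanations.* Take $n$ binary variables of bounded in-degree, with $N/\varepsilon=n^{O(1)}$. Suppose we are given a tree decomposition of the moral graph restricted to $Y$, with at most $0.99\log n$ variables per bag. Cut every link of every hypothesis, and give each hypothesis a bag of its own. Then $L=O(n)$ and $\beta=O(n^{0.99}\log n)$, so the time is $2^{O(n/\sqrt{\log n})}$. The treewidth of the whole network may be linear in $n$.

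The proof uses one outside result.

**Summation theorem** [Gaspers 2026, Theorem 27]. *Suppose tables with values in a commutative ring have widths at most $B'$, and their widths sum to $L'$. Apart from reading the input, the sum over all assignments of the product of the tables can be computed deterministically with $2^{O(L'/\sqrt{\log(2+L'/B')})}$ operations. Ring additions, ring multiplications and table lookups each count as one operation, and the constant does not depend on the ring.*

The exponent here is nondecreasing in both $L'$ and $B'$, so upper bounds may be substituted for them.

## 3. Belief Commitment in Singly-Connected Networks

In this section the cut is empty. Multiply each table by the product of its denominators, and let $S(h)$ be the resulting value of (1). It is an integer proportional to $P(h\mid e)$ and at most $2^{2N}$. The number $K$ of assignments to $H$ is at most $2^N$.

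By duplicating bags, we may assume that the cluster tree is rooted, that each node has at most two children, and that each node $t$ carries exactly one factor $\psi_t$, possibly the constant 1.

**From a maximum to sums**

Put $p=N/\varepsilon$. For a partial assignment $a$ to $H$, define

$$M(a)=\sum_{h\text{ extending }a}S(h)^p. \tag{6}$$

Instantiate the hypotheses one at a time, always choosing a value that maximizes $M$. Choosing among $r$ values retains at least a fraction $1/r$ of the sum. The final assignment $h$ therefore satisfies

$$S(h)^p\ge\frac{M(\emptyset)}{K}\ge2^{-N}\max_{h'}S(h')^p. \tag{7}$$

Since $2^{N/p}=2^\varepsilon\le1+\varepsilon$, this $h$ has the accuracy required in (a). Only polynomially many values of $M$ are needed, and each is at most $2^{3Np}$.

Expanding $S(h)^p$ directly would create $p$ copies of every auxiliary variable. We now show that counts of their values suffice.

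**Updating $\Lambda$**

Fix $h$ and suppress it from the notation. Let $Y_t$ be the auxiliary variables in the bag of $t$. Let $Y'_t$ be those shared with the parent of $t$, with $Y'_t=\emptyset$ at the root. The ordinary updating message is

$$\lambda_t(u)=\sum_{y:\ y|Y'_t=u}\psi_t(y)\prod_{v\text{ child of }t}\lambda_v(y|Y'_v), \tag{8}$$

where $y$ ranges over the values of $Y_t$. At the root it equals $S(h)$.

A *count vector* on a set of variables assigns a nonnegative integer to each joint value, with total $p$. Count vectors are marginalized by addition. For a count vector $\tau$ on $Y'_t$, define

$$\Lambda_t(\tau)=\prod_u\lambda_t(u)^{\tau(u)}, \tag{9}$$

with $0^0=1$. Substitute (8) and apply the multinomial theorem to each factor of (9):

$$\Lambda_t(\tau)=\sum_{\kappa:\ \kappa|Y'_t=\tau}\left[\frac{\prod_u\tau(u)!}{\prod_y\kappa(y)!}\prod_y\psi_t(y)^{\kappa(y)}\right]\prod_{v\text{ child of }t}\Lambda_v(\kappa|Y'_v). \tag{10}$$

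Here $\kappa$ ranges over count vectors on $Y_t$. The last product arises because $\prod_y\lambda_v(y|Y'_v)^{\kappa(y)}=\Lambda_v(\kappa|Y'_v)$.

Give each node $t$ a new variable $\tau_t$, ranging over the count vectors on $Y'_t$. Let $F_t$ be the sum of the bracket in (10) over all $\kappa$ whose marginals are $\tau_t$ and the $\tau_v$ of the children. This is a nonnegative integer table. Its arguments are these count vectors and the hypotheses in the bag of $t$.

The boundary conditions are as follows.

1. *Leaf:* the product over children in (10) is empty.
2. *Root:* there is only one count vector $\tau_t$, and $\Lambda_t=S(h)^p$.
3. *Node without auxiliary variables:* there is only one $\kappa$, and $F_t=\psi_t^p$.

Unfolding (10) from the root to the leaves now gives

$$S(h)^p=\sum_{(\tau_t)}\prod_tF_t. \tag{11}$$

To bound the cost, note that there are at most $(p+1)^{R-1}$ count vectors on the auxiliary variables of a bag. All the $F_t$ can thus be tabulated in time $2^{O(\beta)}(Np)^{O(1)}$.

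Let the new bag of $t$ consist of its hypotheses, $\tau_t$, and the $\tau_v$ of its children. Its width is at most $3\beta$. Each $\tau_t$ occurs only at $t$ and its parent, so the new bags again form a cluster tree.

By (11), $M(a)$ is an ordinary sum of products on this tree, after the entries that contradict $a$ are set to zero. Local propagation computes it in time $2^{O(\beta)}(Np)^{O(1)}$. This proves (a) for $L=0$.

The derivation of (11) kept the hypotheses fixed throughout. It therefore remains valid if the $\psi_t$ depend on further fixed variables that belong to no bag. Section 5 uses this fact.

## 4. Illustrating the Propagation Scheme

Consider independent diseases $d_1,\dots,d_k$ with priors $\pi_i$, and one observed symptom governed by a noisy-OR gate. Write $Q_i=\prod_{j\le i}q_j^{d_j}$. The score of an explanation is $P(d)(1-Q_k)$.

A count vector on the binary variable $A_i$ of (2) is a single integer $j\in\{0,\dots,p\}$. With the diseases already passed summed out, and without the integer scaling, the message is

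$$\bar\Lambda_i(j)=\sum_{d_1,\dots,d_i}P(d_1,\dots,d_i)^p\,Q_i^{\,j}(1-Q_i)^{p-j}.$$

Using $1-qQ=(1-Q)+(1-q)Q$, we obtain

$$\bar\Lambda_i(j)=(1-\pi_i)^p\,\bar\Lambda_{i-1}(j)+\pi_i^p\,q_i^{\,j}\sum_{l=0}^{p-j}\binom{p-j}{l}(1-q_i)^l\,\bar\Lambda_{i-1}(j+l). \tag{12}$$

Initially $\bar\Lambda_0(p)=1$ and all other entries are zero. The final entry $\bar\Lambda_k(0)$ is the sum of the $p$th powers of all scores. It takes $O(kp^2)$ arithmetic operations to compute, and (7) turns such sums into an explanation with a guarantee.

The same small network shows why (a) is approximate. The following reduction is in the spirit of the reduction from Partition in [de Campos 2011].

Take a Subset Sum instance with target $a_0$ and integers $1\le a_1,\dots,a_k\le a_0$. Obtain a rational $q_i$ by rounding $2^{-a_i/a_0}$ down, with error at most $1/(20ka_0)$. Set $\pi_i=q_i/(1+q_i)$. The score of a disease set $I$ is then proportional to

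$$Q_I(1-Q_I)=\tfrac14-\left(Q_I-\tfrac12\right)^2,\qquad Q_I=\prod_{i\in I}q_i. \tag{13}$$

Write $a(I)=\sum_{i\in I}a_i$. Then $Q_I$ is within $1/(20a_0)$ of $2^{-a(I)/a_0}$. If $a(I)=a_0$, this gives $|Q_I-\frac12|\le1/(20a_0)$. If $a(I)\ne a_0$, the inequality $1-2^{-x}\ge x/2$ on $[0,1]$ gives

$$\left|Q_I-\tfrac12\right|\ge\tfrac12\left(1-2^{-1/a_0}\right)-\frac1{20a_0}\ge\frac1{5a_0}.$$

By (13), every solution outscores every non-solution by a factor greater than $1+1/(10a_0^2)$.

Exact commitment is therefore NP-hard for one noisy-OR gate. Unless P = NP, the polynomial dependence on $1/\varepsilon$ in (a) cannot be replaced by a polynomial dependence on $\log(1/\varepsilon)$. Updating in this network takes a linear number of operations, so Pearl's comparison between commitment and updating does not extend to exact commitment with compactly specified gates.

## 5. Coping with Loops

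**Opening the cut links**

For each cut link $(f,U)$, introduce a variable $Z$ with the domain of $U$, which we call a *port*. Substitute $Z$ for $U$ in $f$, and add the equality factor $[Z=U]$. Attach the latter to a copy of a bag containing $U$. Normalize the tree as in Section 3.

Ports belong to no bag. The *load* of a node is the width of the ports in its factor. Each load is at most $B$. Since every port occurs in exactly two factors, the loads sum to $2L$.

For fixed $h$ and port values $z$, the sum over $Y$ is $S(h)$ if the ports agree with $h$, and zero otherwise. Applying (11) for each $(h,z)$ gives

$$M(\emptyset)=\sum_{h,z,(\tau_t)}\prod_tF_t, \tag{14}$$

where $F_t$ also depends on the ports of $\psi_t$. As before, $M(a)$ is obtained by setting entries to zero.

The summation theorem should not be applied directly to (14). The tree may have far more than $L$ nodes, and each may contribute width of order $\beta$. We first compress it.

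**Compressing the tree**

**Lemma.** *Consider a rooted cluster tree with at most two children and one nonnegative integer table per node. Each table depends on its bag and on ports. Suppose that bags have width at most $3\beta$, and that loads are at most $\beta$ and sum to $2L$. If the total sum of products is less than $2^\ell$, it can be computed in time $\Phi(\beta)$ times a polynomial in $\ell$ and the input length.*

*Proof.* Work in the ring of integers modulo $2^\ell$, which determines the answer.

Visit the nodes from the leaves upward. The *residual load* of a node is its own load plus the residual loads of its unmarked children. Mark the node if its residual load is at least $\beta$. Different marked nodes collect disjoint portions of the load, so at most $2L/\beta$ nodes are marked. Every connected component of unmarked nodes has total load less than $\beta$.

Next, also mark the lowest common ancestor of every pair of marked nodes. The marked set is now closed under this operation and has at most $4L/\beta$ members.

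Divide the tree into *pieces*: each marked node is one piece, and each component of unmarked nodes is another. Every such component either contains the root or starts at a child of a marked node. Hence there are at most $12L/\beta+1$ pieces.

At most one marked node hangs immediately below a component, since the lowest common ancestor of two such nodes would lie in the component. A component therefore has at most two edges to other pieces.

For each piece, multiply its tables and sum out the non-port variables that occur only in its own bags. Call the resulting table $G$. Any non-port variable shared with another piece lies in both bags of some edge leaving the piece, because the bags containing it are connected. Consequently, $G$ has width at most $3\beta+\beta$ for a marked node, and at most $6\beta+\beta$ for a component.

Each entry of $G$ is obtained by fixing its arguments and propagating inside the piece. All these tables can therefore be computed in time $2^{O(\beta)}$ times a polynomial. By distributivity, their sum of products equals the original one.

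The new tables have widths at most $B'=7\beta$, and their total width is at most $L'=84L+7\beta$. Since $L'/B'\ge L/\beta$, the summation theorem uses

$$2^{O\left((84L+7\beta)/\sqrt{\log(2+L/\beta)}\right)}\le\Phi(\beta)$$

operations. Each ring operation takes time polynomial in $\ell$. ∎

Apply the lemma to (14) with $\ell=3Np+1$, once for each of the polynomially many values $M(a)$ requested in Section 3. Together with (7), this proves part (a).

**Exact commitment**

Now let $Y=\emptyset$, and let $g_1,\dots,g_s$ be the distinct nonzero entries of the original tables. An explanation of positive probability has score $\prod_i g_i^{\nu_i}$, where $\nu_i\le N$ counts the tables in which it selects the value $g_i$.

Put $\Theta=2^{N+1}$. In the original tables, replace $g_i$ by $\Theta^{(N+1)^{i-1}}$ and leave the zeros unchanged. Then introduce ports as above. An explanation with counts $\nu$ contributes

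$$\Theta^{\,\sum_i\nu_i(N+1)^{i-1}} \tag{15}$$

to the total sum. Different vectors $\nu$ give different exponents. There are fewer than $\Theta$ explanations, so no carries occur. The base-$\Theta$ digits of the sum thus count the explanations having each $\nu$.

The lemma computes this sum with $\beta=B$ and $\ell=(N+1)^{s+1}$. Among the vectors with a nonzero digit, choose one that maximizes $\prod_i g_i^{\nu_i}$, using exact rational comparisons. Then instantiate the hypotheses one at a time, recomputing the sum and always keeping that digit nonzero. The result is an optimal explanation, found in time $\Phi(B)N^{O(s)}$. This proves part (b).

**Limits of the method**

Cutset nodes with very many children can still be enumerated in the usual way, with the theorem applied to the rest. Removing the dependence on their degree would have a notable consequence.

A Boolean formula on $c$ inputs defines a network with uniform roots, deterministic gates and an observed true output. The roots form a cycle cutset, and finding any explanation of positive probability solves the satisfiability problem. The existence of a $k$-clique in a graph with $v$ vertices can be expressed by a formula of size polynomial in $k$ and $v$ on $k\lceil\log v\rceil$ inputs. A bound like (5) with $c$ in place of $L$ would therefore solve $k$-Clique in time $f(k)\,v^{\delta k+O_\delta(1)}$ for every $\delta>0$. No such algorithm is known [Lampis & Vasilakis 2026].

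Finally, the construction of the count tables and the propagation within pieces are local, but the last summation is centralized. That step inherits very large constants from the summation theorem, so the gain over conditioning is asymptotic.
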